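\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Def}{def}

\title{Self-Consistent Lipschitz Models Are Close to Continuous Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learned simulators take the step size as an input, and agreement between step sizes is read as evidence that they have learned continuous dynamics.
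We determine how much this evidence proves.
Consider a model $x\mapsto x+t\Phi_t(x)$, $0\le t\le1$, on a Banach space, with $\Phi_t$ uniformly bounded and $L$-Lipschitz in $x$.
Suppose that any two consecutive steps agree with the single combined step to within $\eps$.
For every $k\ge1$, we construct from $k$ step sizes a vector field with Lipschitz constant at most $(2k-1+o(1))L$ whose flow is within $O(\eps^{2k/(2k+1)})$ of the model.
The constants do not depend on the dimension.
Taken over all norms, the exponents $2/3,4/5,6/7,\dots$ are optimal, and the best exponent jumps as the permitted Lipschitz constant crosses $3L,5L,7L,\dots$.
No fixed Lipschitz bound gives error $O(\eps)$, even in Euclidean spaces.
An ODE in bi-Lipschitz latent coordinates does attain $O(\eps)$, and this yields a label-free continuity test whose sample size is independent of the dimension.
For semilinear models on a Hilbert space with a normal dissipative linear part, we obtain the exponents $k/(k+1)$, uniformly in the stiffness.
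\end{abstract}

\section*{Introduction}

A model trained on snapshots of a physical system can predict those snapshots well without representing any process in continuous time.
This happens even to neural ordinary differential equations (ODE-Nets)~\cite{chen}, which can absorb the error of the solver used in training~\cite{ott,zhu}.
Krishnapriyan, Queiruga, Erichson and Mahoney~\cite{source} proposed to detect the problem by rerunning the trained model at other step sizes.
They call it a ContinuousNet if its validation error does not deteriorate as the step shrinks.
They distinguish carefully between learning \emph{the} true dynamics and learning \emph{a} continuous dynamics, and they offer the test as evidence of the latter.
Their analysis treats a scalar linear equation.
They ask for analogous tests beyond their setting and for a posteriori guarantees.

We take up the question behind that distinction: \emph{if a model is consistent across step sizes, must it be close to some continuous dynamical system, and how close?}
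The question is most pressing for models that receive the step size as an input~\cite{osg,shortcut,lili}.
Such a model need not contain a vector field at all.
We work with the following class, choosing the unit of time so that the longest available step is $1$.

\begin{definition}[Model and splitting defect]\label{def:model}
Let $(E,|\cdot|)$ be a real Banach space and $L,M>0$.
An \emph{$(L,M)$-model} is a family of maps
\begin{equation}\label{eq:model}
\Psi_t(x)=x+t\,\Phi_t(x),\qquad |\Phi_t|\le M,\qquad \Lip\Phi_t\le L,\qquad 0\le t\le1,
\end{equation}
from $E$ to $E$, with $\Psi_t(x)$ continuous in $(t,x)$. Its \emph{splitting defect} is
\[
\delta(x,s,t)=|\Psi_t(\Psi_s(x))-\Psi_{s+t}(x)|,\qquad s,t\ge0,\quad s+t\le1.
\]
We write $\Def(\Psi)=\sup\delta$ and, for a flow $\varphi$, $\dist(\Psi,\varphi)=\sup_{x\in E,\,0\le t\le1}|\Psi_t(x)-\varphi_t(x)|$.
\end{definition}

The class contains the exact flow of any bounded Lipschitz vector field, an explicit Runge--Kutta step for such a field, and bounded residual networks with $t$ as an extra input.
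We assume no differentiability and no modulus of continuity in $t$.
A flow has zero defect, so the triangle inequality gives
\begin{equation}\label{eq:complete}
\Def(\Psi)\le(3+L)\dist(\Psi,\varphi)\qquad\text{for every flow }\varphi .
\end{equation}
The problem is to reverse this inequality.

Splitting defects are already used as training penalties and diagnostics~\cite{osg,shortcut,luo,gross,scno}.
Bounds that transfer accuracy between step sizes are known for particular architectures when a reference model is given~\cite{lili}.
Here the reference has to be constructed, which is a stability problem in the sense of Hyers and Ulam~\cite{hyers}.
The closest result known to us is due to Przebieracz~\cite{prz}, who approximates continuous approximate flows on a real interval by exact solutions of the composition law, with error proportional to the defect.
Kazhdan~\cite{kazhdan} proved a linear bound for approximate unitary representations of amenable groups.
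Sewing lemmas~\cite{bailleul,brault} produce nonlinear flows in any dimension, but they measure the defect relative to a superlinear power of the step.
With an absolute tolerance $\eps$, the classical argument for Euler's method gives only $O(\sqrt\eps)$.

In this work, we find the optimal exponents for the class~\eqref{eq:model} over all Banach spaces.
If the continuous model is a Lipschitz ODE on the state space, they form a staircase $2/3,4/5,6/7,\dots$, indexed by the Lipschitz constant that one allows.
If the continuous model may use an invertible encoder, the exponent is $1$, and the mean distance to a flow can be certified from finitely many model evaluations.
We also treat stiff semilinear models with a normal dissipative linear part, and we give a criterion under which trajectory data in a Hilbert space admit an approximate Lipschitz ODE.

\section*{Results and Discussion}

Two examples first show why steps of unequal length have to be compared.
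We then state the results for state-space models, latent models, stiff models and raw data.
The constructions are described in Methods, and the proofs are in the Supplementary Notes.
Unless stated otherwise, $C$ denotes a constant that depends only on $k$, $L$ and $M$.

\subsection*{Equal Steps Are Not Enough}

Take data from the flow $(u,z)\mapsto(u+t,z)$ in the plane, sampled at integer times, and consider
\[
\Psi_t(u,z)=\Big(u+t,\ z+\chi(t)\,\frac{\sin2\pi(u+t)-\sin2\pi u}{4\pi^2}\Big),
\]
where $\chi:[0,1]\to[0,1]$ is continuous, $\chi(1/4)=0$ and $\chi(1/2)=1$.
This is a $(1,2)$-model.
Whenever a run of equal steps ends at an integer time, the increments of $z$ telescope to zero.
The error curve of~\cite{source} is therefore zero at every step size aligned with the data.
Yet $\delta((1/4,0),1/4,1/4)=1/(2\pi^2)$, so by~\eqref{eq:complete} the model stays a fixed distance from every flow.
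Periodic perturbations of this kind are familiar from lower bounds for ODE estimation~\cite{schoetz}.

Comparing each dyadic step with two half steps, as in~\cite{shortcut}, also loses information.
Let $h=2^{-q}$ with $q\ge1$ an integer, and let $\Psi_t$ be one Euler step for the field $\big(1,\frac h{2\pi}\cos\frac{2\pi u}h\big)$.
Then $\Psi_t\circ\Psi_t=\Psi_{2t}$ when $t$ is a multiple of $h$, and the two sides differ by at most $h^2$ when $t<h$.
However, $\delta(0,h/2,1/2)=h/(2\pi)$.
A model can thus pass all these comparisons at tolerance $\eps=h^2$ while its distance from every flow is at least a constant times $\sqrt\eps$.

\subsection*{A Vector Field on the State Space}

A small splitting defect does force the model to be close to the flow of a Lipschitz vector field.

\begin{theorem}\label{thm:upper}
Let $\Psi$ be an $(L,M)$-model, $k\ge1$ an integer and $0<\eps\le1$.
There is a bounded vector field $\N$ on $E$, built from $k$ of the maps $\Psi_t$ by formula~\eqref{eq:N}, with
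\[
\Lip\N\le(2k-1)\,L\,\exp\big(L\eps^{1/(2k+1)}\big),
\]
whose flow $\varphi$ has the following properties.
\begin{enumerate}
\item[(a)] If a random state $x$ satisfies $\EE\,\delta(x,s,t)\le\eps$ for all $s,t$, then
\[
\EE\,|\Psi_t(x)-\varphi_t(x)|\le C\eps^{2k/(2k+1)},\qquad0\le t\le1/2 .
\]
\item[(b)] If $\Def(\Psi)\le\eps$, then $\dist(\Psi,\varphi)\le C\eps^{2k/(2k+1)}$.
\end{enumerate}
\end{theorem}

See Supplementary Note 1 for the proof.
Part (a) asks for consistency only from the initial states of interest.
Their distribution need not be invariant or have a density, and $\N$ does not depend on it.

Each additional step size improves the exponent and costs $2L$ in the Lipschitz constant.
Both features belong to the problem itself.

\begin{theorem}\label{thm:lower}
Let $L,M>0$, let $k\ge1$ be an integer and let $0<\Lambda<2k+1$.
There are a finite-dimensional normed space and a constant $c>0$ with the following property.
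For every sufficiently small $\eps$, some $(L,M)$-model on this space has $\Def(\Psi)\le\eps$ and
\[
\dist(\Psi,\varphi)\ge c\,\eps^{2k/(2k+1)}
\]
for the flow $\varphi$ of every vector field with Lipschitz constant at most $\Lambda L$.
If $\Lambda<\sqrt{k+1}$, the space can be taken to be Euclidean $\R^{2k+4}$.
\end{theorem}

See Supplementary Note 2 for the proof.
To combine the two theorems, let $D(\eps,\Lambda)$ be the supremum, over all Banach spaces and all $(L,M)$-models with $\Def(\Psi)\le\eps$, of the distance from $\Psi$ to the set of flows of $\Lambda L$-Lipschitz fields.
As $\eps\to0$,
\begin{equation}\label{eq:stair}
D(\eps,\Lambda)\asymp\eps^{2k/(2k+1)}\qquad\text{whenever}\qquad2k-1<\Lambda<2k+1 .
\end{equation}
The exponent is $2/3$ throughout $1<\Lambda<3$, it is $4/5$ throughout $3<\Lambda<5$, and it never reaches $1$.
If only Euclidean spaces are allowed, the exponent $2/3$ is still optimal for $1<\Lambda<\sqrt2$, and a linear bound still fails for every $\Lambda$.

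\subsection*{A Linear Rate with an Encoder}

For their fluid example, the authors of~\cite{source} place the ODE between an encoder and a decoder.
This freedom removes the obstruction in Theorem~\ref{thm:lower}, even if the encoder must be a bijection of $E$, so that no hidden variables are added.
Put $\tau=\min(1/2,1/L)$ and
\begin{equation}\label{eq:K}
K(x)=\frac1\tau\int_0^\tau\Psi_t(x)\dd t,\qquad f=\Phi_\tau\circ K^{-1}.
\end{equation}
A \emph{random split} is an independent pair $(s,t)$, where $s$ is uniform on $[0,1/2]$, and $t$ equals $\tau$ with probability $1/2$ and is otherwise uniform on $[0,\tau]$.

\begin{theorem}\label{thm:latent}
For every $(L,M)$-model, $K$ is a bijection, $K$ and $K^{-1}$ are $2$-Lipschitz, and $\Lip f\le2L$.
Let $\psi$ be the flow of $f$, let $\varphi_t=K^{-1}\circ\psi_t\circ K$, and put $C_L=4(1+L)e^L$.
\begin{enumerate}
\item[(a)] For every $x\in E$, with expectations over a random split,
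\[
\EE\,|\Psi_s(x)-\varphi_s(x)|\le C_L\,\EE\,\delta(x,s,t).
\]
\item[(b)] $\dist(\Psi,\varphi)\le\big(1+(2+L)C_L\big)\Def(\Psi)$.
\item[(c)] If every $\Phi_t$ is continuously differentiable with $\Lip D\Phi_t\le L_2$, then $\varphi$ is the flow of a vector field on $E$ with Lipschitz constant at most $2L+ML_2$.
\end{enumerate}
\end{theorem}

Together with~\eqref{eq:complete}, part (b) shows that the defect and the distance to the set of all flows agree up to factors that depend only on $L$.
Part (c) shows that a bound on second derivatives makes the encoder unnecessary.
Part (a) holds for one flow and all states at once, so it can be averaged over any data distribution.
This gives an a posteriori certificate.

\begin{corollary}\label{cor:test}
Fix an $(L,M)$-model, a distribution of initial states and $0<\beta<1$.
Let $\widehat\delta$ be the mean of $\delta(x,s,t)$ over $n$ independent trials, each with a random state and an independent random split.
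With probability at least $1-\beta$, the flow of Theorem~\ref{thm:latent} satisfies
\begin{equation}\label{eq:cert}
\EE_{x,s}\,|\Psi_s(x)-\varphi_s(x)|\le C_L\Big(2\widehat\delta+\frac{4M\log(1/\beta)}n\Big).
\end{equation}
\end{corollary}

Both statements are proved in Supplementary Note 3.

\subsection*{Stiff Systems and Partial Differential Equations}

For a discretized PDE, the constant $L$ in~\eqref{eq:model} grows as the mesh is refined.
Exponential integrators~\cite{expint}, and neural operators built on them~\cite{lili}, avoid this by propagating the linear part exactly.
Our construction can do the same.

\begin{theorem}\label{thm:stiff}
Let $E$ be a Hilbert space, and let $A$ be a normal operator, possibly unbounded, with spectrum in $\{\operatorname{Re}\lambda\le0\}$.
Suppose that
\[
\Psi_t(x)=e^{tA}x+t\,\Phi_t(x),\qquad|\Phi_t|\le M,\qquad\Lip\Phi_t\le L,\qquad0\le t\le1,
\]
is continuous in $(t,x)$.
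For every integer $k\ge1$ and $0<\eps\le1$, there is a bounded map $\N:E\to E$ with
$\Lip\N\le e(2k-1)L\,(1+L\eps^{1/(k+1)})$
such that the semiflow $\varphi$ of mild solutions of $\dot x=Ax+\N(x)$ satisfies (a) and (b) of Theorem~\ref{thm:upper}, with exponent $k/(k+1)$ in place of $2k/(2k+1)$.
The constant $C$ does not depend on $A$.
\end{theorem}

See Supplementary Note 4 for the proof.
The hypothesis on $A$ covers scalar Fourier multipliers with nonpositive real part, and hence diffusion, dispersion and their combinations.
No spatial smoothness of the initial state is required.

\subsection*{A Criterion on the Data Alone}

One can also ask whether given trajectories admit a continuous model before any network is trained.
It suffices to compare their increments two at a time.
Write $\Delta_t\gamma(s)=\gamma(s+t)-\gamma(s)$.

\begin{corollary}\label{cor:data}
Let $\Gamma$ be any family of continuous curves from $[0,1]$ to a Hilbert space, and let $0<\eps\le1$.
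Suppose that, for all $\gamma,\tilde\gamma\in\Gamma$, $0<t\le1$ and $s,\tilde s\in[0,1-t]$,
\[
|\Delta_t\gamma(s)|\le Mt+\eps,\qquad
|\Delta_t\gamma(s)-\Delta_t\tilde\gamma(\tilde s)|\le Lt\,|\gamma(s)-\tilde\gamma(\tilde s)|+\eps .
\]
Then for every $k\ge1$ there is a vector field with Lipschitz constant at most $(4k-2)Le^L$ whose flow satisfies
$|\gamma(t)-\varphi_t(\gamma(0))|\le C\eps^{2k/(2k+1)}$ for all $\gamma\in\Gamma$ and $0\le t\le1/2$.
\end{corollary}

See Supplementary Note 1 for the proof.
Conversely, by Gronwall's inequality, curves within $\eps$ of solutions of a bounded Lipschitz ODE satisfy these conditions for suitable $L$ and $M$, with a constant multiple of $\eps$.

\section*{Conclusion}

For models with bounded Lipschitz increments, consistency across step sizes does imply the existence of a nearby continuous dynamics, provided that unequal steps are compared.
The error is linear in the defect for a latent ODE, and it follows the staircase~\eqref{eq:stair} for an ODE on the state space.
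None of the upper bounds depends on the dimension.

The test certifies \emph{a} continuous dynamics; agreement with the true system still has to be checked against data.
It requires known bounds $L$ and $M$, and our constants grow exponentially with $L$ (with $kL$ in Theorems~\ref{thm:upper} and~\ref{thm:stiff}).
The finite-sample certificate is proved only for the flow of Theorem~\ref{thm:latent}.
We have not determined the exponent when $\Lambda$ is an odd integer, the exact exponents in Euclidean space for $\Lambda\ge\sqrt2$, or whether those of Theorem~\ref{thm:stiff} are optimal.

\section*{Methods}

For a random element $Y$ of $E$, we write $\|Y\|=\EE|Y|$.
Random elements are taken to have separable range, and deterministic ones are included.

\subsection*{The Classical Estimate}

The obvious candidate for a vector field is the difference quotient $\Phi_h$ at one step size.
Along a predicted trajectory $\gamma(s)=\Psi_s(x)$, it equals $(\gamma(s+h)-\gamma(s))/h$ up to an error $\eps/h$.
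This error can accumulate over the whole horizon, while the difference quotient has a bias of order $h$.
Balancing the two gives $\sqrt\eps$.
Centering the quotient reduces the bias to order $h^2$.
The usual higher-order formulas need further derivatives of the trajectories, which a Lipschitz hypothesis does not supply.

\subsection*{A Multilevel Vector Field}

We let each coarser step correct the error accumulated by the next finer one.
Fix integers $m\ge2$ and $k\ge1$, put $h_j=m^{-j}$ and $G_j=\id+h_j\Phi_{h_j}$, and define
\begin{equation}\label{eq:N}
\N(x)=\Phi_{h_k}\Big(x-\frac{h_k}2\Phi_{h_k}(x)\Big)+\sum_{j=1}^{k-1}\frac{G_j(x)-G_{j+1}^{\,m}(x)}{h_j},
\end{equation}
where $G^m$ is the $m$-fold composition.
The first term is a centered quotient at the finest step.
Each numerator in the sum is the discrepancy between one step and $m$ shorter steps, which is what a convergence test examines.
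The formula is in the spirit of defect correction and multigrid~\cite{stetter,brandt}.
Its effect is that the error $\eps/h_{j+1}$ accumulates only for a time $h_j$, so that every level contributes $O(m\eps)$.

\begin{lemma}\label{lem:main}
Suppose that $\Phi_{h_1},\dots,\Phi_{h_k}$ are $L$-Lipschitz and bounded by $M$.
Then $\N$ is bounded and $\Lip\N\le(2k-1)Le^{L/m}$.
Let $\gamma:[0,1]\to E$ be a random continuous curve with
\begin{align}
\|G_j(\gamma(s))-\gamma(s+h_j)\|&\le\eps &&(1\le j\le k,\ 0\le s\le1-h_j),\label{eq:H1}\\
\|\gamma(s+r)-\gamma(s)-r\Phi_{h_k}(\gamma(s))\|&\le\zeta &&(0\le s\le1/2,\ 0\le r\le h_k).\label{eq:H2}
\end{align}
Then the flow of $\N$ satisfies
$\|\gamma(t)-\varphi_t(\gamma(0))\|\le C(m\eps+\zeta+m^{-2k})$ for $0\le t\le1/2$.
\end{lemma}

Condition~\eqref{eq:H2} is automatic when the curve can be predicted at all short lags.

\begin{lemma}\label{lem:short}
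Let $0<h\le1/2$, and let $\gamma:[0,1]\to E$ be a random curve.
Suppose that for each $r\in(0,h]$ there is an $L$-Lipschitz map $\Phi_r$, bounded by $M$, with
$\|\Delta_r\gamma(s)-r\Phi_r(\gamma(s))\|\le\eps$ for $0\le s\le1-r$.
Then $\|\Delta_r\gamma(s)-r\Phi_h(\gamma(s))\|\le C(\eps+h^2)$ for $0\le s\le1/2$ and $0\le r\le h$.
\end{lemma}

Both lemmas are proved in Supplementary Note 1.

\begin{remark}
The curve in Lemma~\ref{lem:main} may also be the true signal, and the $G_j$ may be separately trained networks, as in hierarchical time stepping~\cite{hits}.
If the signal is stationary and $|\ddot\gamma|\le B$, then~\eqref{eq:H1} is a bound on the $k$ expected one-step validation errors.
Linear interpolation gives~\eqref{eq:H2} with $\zeta=\eps+Bh_k^2/8$.
Formula~\eqref{eq:N} then merges the $k$ discrete models into one ODE, with an error bound against the true signal at every $t\le1/2$.
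\end{remark}

\subsection*{The Splitting Test}

The test of Corollary~\ref{cor:test} repeats two steps $n$ times.
\begin{enumerate}
\item Draw an initial state $x$ and a random split $(s,t)$.
\item Record $|\Psi_t(\Psi_s(x))-\Psi_{s+t}(x)|$.
\end{enumerate}
It then reports the right-hand side of~\eqref{eq:cert}.
The cost is $3n$ model evaluations, and no future state of the true system is needed.
The encoder~\eqref{eq:K} enters only the proof.
The idea of gaining time regularity by averaging along orbits goes back at least to Bochner and Montgomery~\cite{bm}, and it also underlies weak-form equation discovery~\cite{wsindy}.

{\small
\begin{thebibliography}{99}
\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem{ott} K.~Ott, P.~Katiyar, P.~Hennig, and M.~Tiemann. ResNet after all: Neural ODEs and their numerical solution. \emph{ICLR}, 2021.
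\bibitem{zhu} A.~Zhu, P.~Jin, B.~Zhu, and Y.~Tang. Inverse modified differential equations for discovery of dynamics. arXiv:2009.01058.
\bibitem{source} A.~S. Krishnapriyan, A.~F. Queiruga, N.~B. Erichson, and M.~W. Mahoney. Learning continuous models for continuous physics. arXiv:2202.08494.
\bibitem{osg} J.~Chen and K.~Wu. Deep-OSG: Deep learning of operators in semigroup. \emph{J. Comput. Phys.}, 493, 2023.
\bibitem{shortcut} K.~Frans, D.~Hafner, S.~Levine, and P.~Abbeel. One step diffusion via shortcut models. \emph{ICLR}, 2025.
\bibitem{lili} J.~Li and J.~Li. Exponential-Nemytskii neural operators: Learning field evolution across step sizes. arXiv:2610.39041.
\bibitem{luo} Y.~Luo and A.~Perrault. Recovering physical dynamics from discrete observations via intrinsic differential consistency. arXiv:2605.08454.
\bibitem{gross} M.~Gross. Flow map learning in nonlinear vector autoregressive models: influence of the feature-library structure on the training error. arXiv:2605.31438.
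\bibitem{scno} Semigroup-consistent neural operators for long-horizon prediction. arXiv:2612.15344.
\bibitem{hyers} D.~H. Hyers. On the stability of the linear functional equation. \emph{Proc. Natl. Acad. Sci. USA}, 27, 1941.
\bibitem{prz} B.~Przebieracz. On the stability of the translation equation and dynamical systems. \emph{Nonlinear Anal.}, 75, 2012.
\bibitem{kazhdan} D.~Kazhdan. On $\eps$-representations. \emph{Israel J. Math.}, 43, 1982.
\bibitem{bailleul} I.~Bailleul. Flows driven by rough paths. \emph{Rev. Mat. Iberoam.}, 31, 2015.
\bibitem{brault} A.~Brault and A.~Lejay. The non-linear sewing lemma I: weak formulation. \emph{Electron. J. Probab.}, 24, 2019.
\bibitem{schoetz} C.~Sch\"otz and M.~Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
\bibitem{expint} M.~Hochbruck and A.~Ostermann. Exponential integrators. \emph{Acta Numer.}, 19, 2010.
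\bibitem{stetter} H.~J. Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.}, 29, 1978.
\bibitem{brandt} A.~Brandt. Multi-level adaptive solutions to boundary-value problems. \emph{Math. Comp.}, 31, 1977.
\bibitem{hits} Y.~Liu, J.~N. Kutz, and S.~L. Brunton. Hierarchical deep learning of multiscale differential equation time-steppers. \emph{Phil. Trans. R. Soc. A}, 380, 2022.
\bibitem{bm} S.~Bochner and D.~Montgomery. Groups of differentiable and real or complex analytic transformations. \emph{Ann. of Math.}, 46, 1945.
\bibitem{wsindy} D.~A. Messenger and D.~M. Bortz. Weak SINDy: Galerkin-based data-driven model selection. \emph{Multiscale Model. Simul.}, 19, 2021.
\bibitem{roth} K.~F. Roth. On irregularities of distribution. \emph{Mathematika}, 1, 1954.
\bibitem{rudin} W.~Rudin. Projections on invariant subspaces. \emph{Proc. Amer. Math. Soc.}, 13, 1962.
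\end{thebibliography}
}

\appendix

\section*{Supplementary Note 1: Upper bounds on the state space}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $h=h_k$ and $\N=F+\sum_{j<k}D_j$, where $F$ is the first term of~\eqref{eq:N} and
\[
D_j=\frac{G_j-G_{j+1}^{\,m}}{h_j}=\Phi_{h_j}-\frac1m\sum_{i=0}^{m-1}\Phi_{h_{j+1}}\circ G_{j+1}^{\,i}.
\]
Thus $|\N|\le(2k-1)M$.
For $i\le m$ we have $\Lip G_{j+1}^{\,i}\le(1+Lh_{j+1})^m\le e^{L/m}$.
It follows that $\Lip D_j\le2Le^{L/m}$.
Also $\Lip F\le L(1+Lh/2)\le Le^{L/m}$, which gives the Lipschitz bound.

\emph{Step 1: cancellation between levels.}
Define
\[
u_j(s)=\Phi_{h_j}(\gamma(s)),\qquad v_j(s)=\frac{\gamma(s+h_j)-\gamma(s)}{h_j},\qquad n_j=u_j-v_j,
\]
and the averaging operators $Q_jg(s)=\frac1m\sum_{i=0}^{m-1}g(s+ih_{j+1})$.
We apply these for $s\le1/2$, so $\gamma$ is evaluated only on $[0,1]$.
By~\eqref{eq:H1}, $\|n_j(s)\|\le\eps/h_j$.
By telescoping, $Q_jv_{j+1}=v_j$.

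The numbers $d_i=\|G_{j+1}^{\,i}(\gamma(s))-\gamma(s+ih_{j+1})\|$ satisfy $d_0=0$ and $d_{i+1}\le(1+Lh_{j+1})d_i+\eps$.
Hence $d_i\le e^Lm\eps$ for $i\le m$, and
\[
D_j\circ\gamma=u_j-Q_ju_{j+1}+\rho_j=n_j-Q_jn_{j+1}+\rho_j,\qquad\|\rho_j(s)\|\le Le^Lm\eps .
\]
Summing over $j$ and using $u_k=v_k+n_k$ gives
\begin{equation}\label{eq:split}
\N\circ\gamma=(F\circ\gamma-u_k+v_k)+n_1+\sum_{j=1}^{k-1}\big[(I-Q_j)n_{j+1}+\rho_j\big].
\end{equation}
For $t\le1/2$,
\[
\int_0^t(I-Q_j)n_{j+1}\dd s=\frac1m\sum_{i=0}^{m-1}\Big(\int_0^{ih_{j+1}}n_{j+1}\dd s-\int_t^{t+ih_{j+1}}n_{j+1}\dd s\Big).
\]
This has norm at most $2h_j\eps/h_{j+1}=2m\eps$.
Since $\|n_1(s)\|\le m\eps$, the terms after the first parenthesis in~\eqref{eq:split} contribute at most $Cm\eps$ to the integral over $[0,t]$.

\emph{Step 2: the finest level.}
Write $u=u_k$, and let $\approx$ denote equality up to an error of norm at most $C(\zeta+h^2)$.
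By~\eqref{eq:H2},
\begin{equation}\label{eq:umod}
\|u(s+r)-u(s)\|\le L(Mh+\zeta),\qquad0\le s\le1/2,\quad0\le r\le h .
\end{equation}
Again by~\eqref{eq:H2},
\begin{equation}\label{eq:v}
\int_0^tv_k\dd s=\frac1h\int_0^h\big(\gamma(t+r)-\gamma(r)\big)\dd r\approx\gamma(t)-\gamma(0)+\frac h2\big(u(t)-u(0)\big).
\end{equation}
We claim that
\begin{equation}\label{eq:F}
\int_0^t(F\circ\gamma-u)\dd s\approx\frac h2\big(u(0)-u(t)\big).
\end{equation}
Since $|F-\Phi_h|\le LMh/2$, the part of the integral with $s\le h/2$ is $O(h^2)$.
With~\eqref{eq:umod}, this proves~\eqref{eq:F} for $t\le h/2$.
For $s\ge h/2$, \eqref{eq:H2} and~\eqref{eq:umod} give $\gamma(s)-\frac h2u(s)\approx\gamma(s-\frac h2)$, and therefore $F(\gamma(s))\approx u(s-\frac h2)$.
So for $t>h/2$ the left-hand side of~\eqref{eq:F} is
\[
\approx\int_{h/2}^t\big(u(s-\tfrac h2)-u(s)\big)\dd s=\int_0^{h/2}u\dd s-\int_{t-h/2}^tu\dd s,
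\]
and~\eqref{eq:umod} proves the claim.

\emph{Step 3: comparison with the flow.}
The terms with the factor $h/2$ cancel in the sum of~\eqref{eq:v} and~\eqref{eq:F}.
Consequently the residual $R(t)=\gamma(t)-\gamma(0)-\int_0^t\N(\gamma(s))\dd s$ satisfies $\|R(t)\|\le C(m\eps+\zeta+h^2)$ for $t\le1/2$.
With $\ell=\Lip\N\le C$, Gronwall's inequality gives, for each realization,
\[
|\gamma(t)-\varphi_t(\gamma(0))|\le|R(t)|+\ell e^{\ell}\int_0^t|R(s)|\dd s .
\]
Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We use a local form of Hyers' doubling argument~\cite{hyers}.
Fix $s$ and put $w(r)=\Delta_r\gamma(s)$, so that $\|w(r)\|\le Mh+\eps$ on $[0,h]$.
For $r+r'\le h$,
\[
\|w(r+r')-w(r)-w(r')\|=\|\Delta_{r'}\gamma(s+r)-\Delta_{r'}\gamma(s)\|\le2\eps+Lh(Mh+\eps)=:b .
\]
The function $\tilde w(r)=w(r)-(r/h)w(h)$ obeys the same inequality and vanishes at $h$.
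Let $S=\sup_r\|\tilde w(r)\|$, which is finite.
For $r\le h/2$, taking $r'=r$ gives $\|\tilde w(r)\|\le(S+b)/2$.
For $r>h/2$, taking $r'=h-r$ gives $\|\tilde w(r)\|\le(S+b)/2+b$.
Hence $S\le3b$.
As $\|w(h)-h\Phi_h(\gamma(s))\|\le\eps$, the lemma holds with the bound $3b+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $m=\lceil\eps^{-1/(2k+1)}\rceil+1$ in~\eqref{eq:N}.
The Lipschitz bound follows from Lemma~\ref{lem:main}.
For (a), let $\gamma(s)=\Psi_s(x)$.
The assumption on the defect gives~\eqref{eq:H1} and the hypothesis of Lemma~\ref{lem:short}.
Thus~\eqref{eq:H2} holds with $\zeta=C(\eps+m^{-2k})$.
Lemma~\ref{lem:main} bounds the error by $C(m\eps+m^{-2k})\le C\eps^{2k/(2k+1)}$.

For (b), apply (a) to each deterministic $x$, and call the resulting bound $\eta$.
For $t\le1/2$,
\begin{equation}\label{eq:double}
|\Psi_{2t}(x)-\varphi_{2t}(x)|\le\eps+|\Psi_t(\Psi_tx)-\Psi_t(\varphi_tx)|+|\Psi_t(\varphi_tx)-\varphi_t(\varphi_tx)|\le\eps+(2+L)\eta .
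\end{equation}
This covers all steps up to $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Fix $t\in(0,1]$.
Among the states $\gamma(s)$ with $\gamma\in\Gamma$ and $s\le1-t$, choose a maximal subset with mutual distances at least $\eps/(Lt)$.
Assign to each chosen state one of its quotients $\Delta_t\gamma(s)/t$.
By hypothesis, this assignment is $2L$-Lipschitz.
Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
Let $g$ be such an extension.

Every state $\gamma(s)$ with $s\le1-t$ lies within $\eps/(Lt)$ of a chosen state, so $|\Delta_t\gamma(s)-tg(\gamma(s))|\le4\eps$.
Let $\Phi_t$ be $g$ followed by the nearest-point projection onto the ball of radius $M$.
This projection is $1$-Lipschitz and moves $\Delta_t\gamma(s)/t$ by at most $\eps/t$.
Hence $|\Delta_t\gamma(s)-t\Phi_t(\gamma(s))|\le5\eps$.
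Now apply Lemmas~\ref{lem:short} and~\ref{lem:main} to each $\gamma\in\Gamma$, with constants $2L$, $M$ and $5\eps$, and with $m$ as in the preceding proof.
The field~\eqref{eq:N} is the same for all $\gamma$.
\end{proof}

\section*{Supplementary Note 2: Optimality of the exponents}

We superpose $n=k+1$ oscillations whose temporal and spatial frequencies have a common product.
This arrangement is suggested by Roth's use of rectangles of equal area in discrepancy theory~\cite{roth}.
The model ignores an oscillation whenever the step is too short for it to have a visible effect.
Each step size then pays for only one oscillation in its Lipschitz constant, whereas an accurate vector field must pay for all of them.
The final step is an averaging over translations, as in the theory of projections onto invariant subspaces~\cite{rudin}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $\Psi_t(x)$ by $\lambda\Psi_t(x/\lambda)$ multiplies $M$, the defect and all distances by $\lambda$, and preserves Lipschitz constants.
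We may therefore assume $M=1+2L$.

\emph{Step 1: the space.}
We use real functions of $\alpha\in(\R/2\pi\mathbb Z)^n$.
For $1\le j\le n$, let $Z_j$ consist of the mean-zero trigonometric polynomials of degree less than $q$ in the single variable $\alpha_j$.
Let $Z=Z_0\oplus Z_1\oplus\dots\oplus Z_n$, where $Z_0$ is either the constants or $\{0\}$.
We choose a translation-invariant norm on $Z$, an element $p_0\in Z_0$ and a mean-zero trigonometric polynomial $b$ of degree less than $q$ such that, with $b_j^\theta(\alpha)=b(\alpha_j+\theta)$ and $p=p_0+\sum_jb_j^0$,
\begin{equation}\label{eq:geom}
|p_0|\le1,\qquad|p_0+b_j^\theta|\le1\quad\text{for all }j,\theta,\qquad P:=|p|>\Lambda .
\end{equation}
There are two choices.
\begin{itemize}
\item In general, take the supremum norm and let $Z_0$ be the constants.
The Fej\'er kernel $F_q(\theta)=\sum_{|l|<q}(1-|l|/q)e^{il\theta}$ has mean $1$ and satisfies $0\le F_q\le q=F_q(0)$.
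Put $p_0=-1+2/q$ and $b=2(F_q-1)/q$.
Then $p_0+b$ takes values in $[-1,1]$, and $P\ge p(0)=2k+1-2k/q$.
This exceeds $\Lambda$ for large $q$.
\item If $\Lambda<\sqrt n$, take the normalized $L^2$ norm, $q=2$, $Z_0=\{0\}$ and $b=\sqrt2\cos$.
Then $P=\sqrt n$, and $Z$ is Euclidean of dimension $2n$.
\end{itemize}
Let $E=\R^2\times Z$ with norm $(u^2+y^2+|z|^2)^{1/2}$.
In the second case this is Euclidean $\R^{2k+4}$.
Fix $\vartheta,s_0\in(0,1)$ such that
\begin{equation}\label{eq:margin}
\Lambda':=\Lambda(1+LPs_0)/\vartheta<P .
\end{equation}
In this proof, $C$ may depend on the choices made so far, but not on the parameters $\kappa$ and $m$ below.

\emph{Step 2: the model.}
For real numbers $\kappa\ge1$ and $m\ge2$, put
\[
a=\frac{m^{-2k}}\kappa,\qquad\omega_j=m^{j-1},\qquad\xi_j=\frac1{a\omega_j},\qquad t_j=\kappa m^{-j},\qquad\theta_j(u,y)=\omega_ju+\xi_jy .
\]
Note that $\omega_j,\xi_j\ge1$ and $a\omega_j^2\le1/\kappa$ for $1\le j\le n$.
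Let $B$ be the mean-zero trigonometric polynomial with $B''=b$, and define $B_j^\theta$ like $b_j^\theta$.
Choose continuous functions $\chi_j:[0,\infty)\to[0,1]$ that vanish on $[0,t_j/2]$ and equal $1$ on $[t_j,\infty)$.
Set
\[
H(u,y)=uy\,p_0+a\sum_{j=1}^nB_j^{\theta_j},\qquad
R_t(u,y)=ty\,p_0+a\sum_{j=1}^n\chi_j(t)\big(B_j^{\theta_j+\omega_jt}-B_j^{\theta_j}\big).
\]
With $\bar y=\max(-1,\min(y,1))$, define
\begin{align*}
\Psi_t(u,y,z)&=\big(u+t,\ y,\ z+\vartheta L\,R_t(u,\bar y)\big),\\
\varphi^*_t(u,y,z)&=\big(u+t,\ y,\ z+\vartheta L\,[H(u+t,\bar y)-H(u,\bar y)]\big).
\end{align*}
The family $\varphi^*$ is an exact flow.
Its $j$th oscillating term differs from that of $\Psi_t$ only when $t<t_j$, and then by at most $Ca\omega_jt_j=Cm^{-2k-1}$.
Thus
\begin{equation}\label{eq:star}
\dist(\Psi,\varphi^*)\le Cm^{-2k-1}.
\end{equation}

We check that $\Psi$ is an $(L,M)$-model.
Since $a\omega_j\xi_j=1$,
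\[
\partial_yR_t=tp_0+\sum_j\chi_j(t)I_j,\qquad
\partial_uR_t=\sum_ja\omega_j^2\chi_j(t)I_j,\qquad
I_j=\int_0^tb_j^{\theta_j+\omega_jr}\dd r .
\]
As $b$ has mean zero, $|I_j|\le C\min(t,1/\omega_j)$.
In particular, $|\partial_uR_t|\le Ct/\kappa$.
If all $\chi_j(t)$ vanish, then $|\partial_yR_t|\le t$.
Otherwise, let $i$ be the least index with $\chi_i(t)\ne0$, so that $t>t_i/2$.
By convexity and~\eqref{eq:geom}, $|tp_0+\chi_i(t)I_i|\le t$.
For $j>i$ we have $1/\omega_j\le m^{-i}=t_i/\kappa<2t/\kappa$.
It follows that $\Lip R_t\le(1+C/\kappa)t$.
Also $|R_t(u,\bar y)|\le(1+C/\kappa)t$, because $a\omega_j\le1/\kappa$.

Fix $\kappa$ so large that $\vartheta(1+C/\kappa)\le1$.
Then $\Psi$ is an $(L,M)$-model for every $m$.
By~\eqref{eq:complete} and~\eqref{eq:star}, $\Def(\Psi)\le C_1m^{-2k-1}$, with $C_1$ independent of $m$.

\emph{Step 3: the lower bound.}
Let $\varphi$ be the flow of a field $\N$ with $\Lip\N\le\Lambda L$, and put $\eta=\dist(\varphi,\varphi^*)$.
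On the rectangle $\Omega=(0,s_0)\times(-1,1)$, let $X(s,y)=\varphi_s^*(0,y,0)$.
Let $V(s,y)$ be the $Z$-component of $\N(X(s,y))/(\vartheta L)$, and let
\[
W(s,y)=\int_0^sV(r,y)\dd r-H(s,y)+H(0,y).
\]
Replacing $\varphi_r(0,y,0)$ by $X(r,y)$ in the integral equation for $\varphi$ shows that $|W|\le(1+\Lambda L)\eta/(\vartheta L)$.

Let $T(s,y)$ be the isometry of $Z$ that translates $\alpha$ by $(\theta_j(s,y))_{j=1}^n$.
Then $\partial_s\partial_yH=Tp$, which has norm $P$.
Hence $X(s,\cdot)$ is $(1+LPs_0)$-Lipschitz.
The map $V$ is Lipschitz, and~\eqref{eq:margin} gives $|\partial_yV|\le\Lambda'$ almost everywhere.

Fix a smooth probability density $w$ with compact support in $\Omega$.
Multiply the identity $Tp=\partial_yV-\partial_s\partial_yW$ by $wT^{-1}$ and integrate by parts:
\begin{equation}\label{eq:average}
p=\int_\Omega wT^{-1}\partial_yV-\int_\Omega\partial_s\partial_y(wT^{-1})\,W .
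\end{equation}
The first integral has norm at most $\Lambda'$.
The operator $T^{-1}$ is the identity on $Z_0$.
It preserves each $Z_j$, and on $Z_j$ it depends only on the single phase $\theta_j$.
Therefore the operator norm of $\partial_s\partial_y(wT^{-1})$ is at most $C\max_j(1+\omega_j)(1+\xi_j)\le C/a$.
Equation~\eqref{eq:average} now gives $P\le\Lambda'+C\eta/a$.

We conclude that $\eta\ge c_1m^{-2k}$, with $c_1>0$ independent of $m$ and $\N$.
By~\eqref{eq:star}, $\dist(\Psi,\varphi)\ge\frac12c_1m^{-2k}$ for large $m$.
The choice $m=(C_1/\eps)^{1/(2k+1)}$ proves the theorem.
\end{proof}

\section*{Supplementary Note 3: The latent flow and the certificate}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
We have $\Lip(K-\id)\le L\tau/2\le1/2$.
By the contraction principle, $K$ is a bijection with $\Lip K^{-1}\le2$, and so $\Lip f\le2L$.

Fix $x$. For $0\le s\le1/2$, put
\[
\gamma(s)=\Psi_s(x),\qquad z(s)=\frac1\tau\int_s^{s+\tau}\Psi_r(x)\dd r,\qquad
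d_1(s)=\frac1\tau\int_0^\tau\delta(x,s,t)\dd t,\qquad d_2(s)=\delta(x,s,\tau).
\]
Then $z(0)=K(x)$ and $|z(s)-K(\gamma(s))|\le d_1(s)$.
The derivative $\dot z(s)=(\Psi_{s+\tau}(x)-\gamma(s))/\tau$ is at distance $d_2(s)/\tau$ from $\Phi_\tau(\gamma(s))=f(K(\gamma(s)))$.
Hence
\[
|\dot z-f(z)|\le2Ld_1+d_2/\tau .
\]
Let $\bar d_1,\bar d_2$ be the averages of $d_1,d_2$ over $[0,1/2]$.
Gronwall's inequality gives $|z(s)-\psi_s(K(x))|\le\frac12e^L(2L\bar d_1+\bar d_2/\tau)$.
Applying $K^{-1}$, we obtain
\begin{equation}\label{eq:latent}
|\Psi_s(x)-\varphi_s(x)|\le2d_1(s)+e^L(2L\bar d_1+\bar d_2/\tau).
\end{equation}
Since $1/\tau\le2+2L$, the average of the right-hand side is at most $2(1+L)e^L(\bar d_1+\bar d_2)$.
For a random split, $\EE\,\delta(x,s,t)=(\bar d_1+\bar d_2)/2$, which proves (a).
The right-hand side of~\eqref{eq:latent} is also at most $C_L\Def(\Psi)$, so~\eqref{eq:double} proves (b).

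Under the hypothesis of (c), $K$ is a $C^1$ diffeomorphism with $\Lip DK\le L_2\tau/2\le L_2/4$.
The inverse $DK(x)^{-1}$ has norm at most $2$, and is therefore $L_2$-Lipschitz in $x$.
The flow $\varphi$ is generated by $x\mapsto DK(x)^{-1}\Phi_\tau(x)$, whose Lipschitz constant is at most $2L+ML_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Both $\Psi_t(\Psi_s(x))$ and $\Psi_{s+t}(x)$ lie within $M$ of $x$, so $Y=\delta/(2M)$ takes values in $[0,1]$.
There $e^{-Y}\le1-Y/2$, and hence $\EE e^{-Y}\le e^{-\EE Y/2}$.
Markov's inequality for $\exp(-\sum_iY_i)$ shows that $\sum_iY_i\ge n\,\EE Y/2-\log(1/\beta)$ with probability at least $1-\beta$.
On this event, $\EE\delta\le2\widehat\delta+4M\log(1/\beta)/n$.
It remains to average Theorem~\ref{thm:latent}(a) over $x$.
\end{proof}

\section*{Supplementary Note 4: Bounds uniform in the stiffness}

At level $j$ we correct only the modes that survive for a time $h_j$.
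The others damp the error by themselves.

\begin{proof}[Proof of Theorem~\ref{thm:stiff}]
Put $S_t=e^{tA}$, $m=\lceil\eps^{-1/(k+1)}\rceil+1$ and $h_j=m^{-j}$.
Let $P_j$ be the spectral projection of $A$ onto $\{\operatorname{Re}\lambda\ge-1/h_j\}$.
This set is symmetric under conjugation, so $P_j$ acts on the real space $E$.
The projections commute with $S_t$ and satisfy $P_jP_{j+1}=P_j$.
On the range of $P_j$, the semigroup extends to a group.
By the spectral theorem,
\begin{equation}\label{eq:spec}
|S_r|\le1,\qquad|S_r(I-P_j)|\le e^{-r/h_j}\quad(r\ge0),\qquad|S_{-r}P_j|\le e\quad(0\le r\le h_j)
\end{equation}
in operator norm. Define $F_j=S_{-h_j}P_j\Phi_{h_j}$ and
\[
\N=F_k+\sum_{j=1}^{k-1}\Big(F_j-\frac1m\sum_{i=0}^{m-1}S_{-ih_{j+1}}P_j\,F_{j+1}\circ\Psi_{ih_{j+1}}\Big).
\]
We have $S_{-ih_{j+1}}P_jF_{j+1}=S_{-(i+1)h_{j+1}}P_j\Phi_{h_{j+1}}$ and $\Lip\Psi_t\le1+Lt$.
By~\eqref{eq:spec}, $\N$ is bounded and $\Lip\N\le e(2k-1)L(1+L/m)$.

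Let $x$ be as in part (a) and $\gamma(s)=\Psi_s(x)$. Put
\begin{gather*}
v_j(s)=\frac{S_{-h_j}P_j\gamma(s+h_j)-P_j\gamma(s)}{h_j},\qquad n_j=F_j\circ\gamma-v_j,\\
Q_jg(s)=\frac1m\sum_{i=0}^{m-1}S_{-ih_{j+1}}P_j\,g(s+ih_{j+1}).
\end{gather*}
Then $\|n_j(s)\|\le e\eps/h_j$, and telescoping gives $Q_jv_{j+1}=v_j$.
Moreover, $\|\Psi_{ih_{j+1}}(\gamma(s))-\gamma(s+ih_{j+1})\|\le\eps$.
The computation that led to~\eqref{eq:split} now yields, on $[0,1/2]$,
\begin{equation}\label{eq:stiffsplit}
\N\circ\gamma=v_k+n_1+\sum_{j=1}^{k-1}\big[(I-Q_j)n_{j+1}+\rho_j\big],\qquad\|\rho_j(s)\|\le eL\eps .
\end{equation}
We apply the Duhamel operator $Jg(t)=\int_0^tS_{t-s}g(s)\dd s$ to each term, for $t\le1/2$.

The terms $n_1$ and $\rho_j$ contribute at most $Cm\eps$.
Next split $I-Q_j=(I-P_j)+(P_j-Q_j)$.
By~\eqref{eq:spec}, $\|J(I-P_j)n_{j+1}(t)\|\le h_j\cdot e\eps/h_{j+1}=em\eps$.
For $r=ih_{j+1}$, a change of variable gives
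\[
\int_0^tS_{t-s}S_{-r}P_jn_{j+1}(s+r)\dd s=\int_r^{t+r}S_{t-s}P_jn_{j+1}(s)\dd s .
\]
This differs from $JP_jn_{j+1}(t)$ by two integrals over intervals of length $r\le h_j$, on which $t-s\ge-h_j$.
Thus $\|J(P_j-Q_j)n_{j+1}(t)\|\le2e^2m\eps$.

For the remaining term write $h=h_k$.
The form of the model and the defect bound give
\begin{equation}\label{eq:stiffshort}
\|\gamma(s+r)-S_r\gamma(s)\|\le Mh+\eps,\qquad0\le s\le1/2,\quad0\le r\le h .
\end{equation}
With $g(t)=\gamma(t)-S_tx$, it follows that
\[
Jv_k(t)=\frac1h\int_0^h\big(S_{-r}P_k\gamma(t+r)-S_{t-r}P_k\gamma(r)\big)\dd r
\]
is within $2e(Mh+\eps)$ of $P_kg(t)$.
For the complementary modes, $\|g(r)\|\le Mh$ when $r\le h$, while~\eqref{eq:spec} and~\eqref{eq:stiffshort} give
\[
\|(I-P_k)g(s+h)\|\le e^{-1}\|(I-P_k)g(s)\|+Mh+\eps .
\]
By induction, $\|(I-P_k)g(t)\|\le2(Mh+\eps)$.

Inserting these estimates into~\eqref{eq:stiffsplit}, we obtain
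\[
\Big\|\gamma(t)-S_tx-\int_0^tS_{t-s}\N(\gamma(s))\dd s\Big\|\le C(m\eps+m^{-k})\le C\eps^{k/(k+1)},\qquad0\le t\le1/2 .
\]
The mild solution satisfies the same integral equation with zero residual.
Gronwall's inequality proves (a), and~\eqref{eq:double} then proves (b).
\end{proof}

\end{document}
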